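# Which Functions Are Conditional Medians Under Poisson Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions that arise as conditional medians, that is, as Bayesian estimators under $L^1$ loss, in the Poisson noise model. A nondecreasing function with $f(1)>0$ is the conditional median of some prior if and only if an explicit series of ratios of determinants converges. This replaces a sufficient condition of Barnes, Dytso and Poor, which covers affine estimators $ay+b$ with $a<1/\mathrm e$, and it settles their question about the possible slopes. Every slope in $[0,1)$ occurs, no slope above $1$ occurs, and $y+b$ is a conditional median exactly when $0\le b<1/6$. The proof uses one family of test polynomials to bound the moments of the tilted prior from both sides.

## I. Introduction

A Bayesian who observes $Y$ and is charged the absolute error in estimating $X$ should report a median of the posterior distribution. We study the inverse problem: given an estimator, is there a prior for which it is this median? The noise model is
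$$
P_{Y|X}(y|x)=\frac{x^y\mathrm e^{-x}}{y!},\qquad x\ge0,\ y\in\mathbb N_0,
$$
with $0^0=1$. A *prior* is a probability measure on $[0,\infty)$ other than the point mass at $0$, so every $y$ has positive probability. As in [1], we set
$$
\mathsf{med}(X|Y=y)=\inf\{t:\ P[X\le t\,|\,Y=y]\ge 1/2\}.
$$
We call $f$ *attainable* if some prior gives $\mathsf{med}(X|Y=y)=f(y)$ for all $y\in\mathbb N_0$.

Under $L^2$ loss the affine case is classical. A nonconstant conditional mean $ay+b$ requires $0<a<1$ and $b>0$, and the prior must then be a gamma distribution [2], [3]. Under $L^1$ loss and Gaussian noise, a linear conditional median forces a Gaussian prior [4], and this characterization is stable [5]. Under Poisson noise, the conditional median of a gamma prior is only asymptotically affine [4], [6].

The closest earlier result is due to Barnes, Dytso and Poor [1]. Suppose that $f$ increases strictly up to a point $c_0\le\infty$ and is constant from there on. They showed that $f$ is attained by a discrete prior if, for some $\kappa\ge1$,
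$$
\sum_{i=1}^{c_0}\left(\frac{f(\lfloor i/\kappa\rfloor)}{f(i)}\right)^{i/\kappa}\mathrm e^{f(i)}<\infty. \tag{1}
$$
They deduced that $ay+b$ is attainable for $0<a<1/\mathrm e$ and $b>0$, and they asked for the full range of $a$.

### A. Paper Outline and Contribution

We give a necessary and sufficient condition for attainability, with no regularity assumption on $f$. It yields a root test, a comparison principle, and the complete list of affine conditional medians.

Our construction follows [1] in tilting the prior by $\mathrm e^{-x}$, balancing finitely many moments, and passing to a limit. The main new ingredient is a family of polynomials obtained from the transposed balance equations. These give a lower bound on the moments for every prior that attains $f$, and a matching upper bound for the prior we construct. Testing constraints against multipliers is the usual idea of linear programming duality, and test functions for an adjoint median operator are used in the Gaussian setting in [5].

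Section II states the results and Section III proves them. Section IV gives examples.

## II. Main Results

We write $[i:j]=\{i,\dots,j\}$, and $u_m\asymp v_m$ means that $u_m/v_m$ stays between two positive constants. For nondecreasing $f$ with $f(1)>0$ and for $m\ge1$, define
$$
\mathbf S_m=\big[\operatorname{sgn}(j-i)\,f(i)^{\,j-i}\big]_{i,j=1}^m,\qquad
r_m=\frac{\det(\mathbf I+\mathbf S_m)}{\det(\mathbf I-\mathbf S_m)},\qquad
q_m=r_m\prod_{i=1}^m f(i),
$$
where $\operatorname{sgn}(0)=0$. Lemma 3 shows that both determinants are nonzero and that $q_m>0$.

**Theorem 1.** *A function $f:\mathbb N_0\to[0,\infty)$ is attainable if and only if it is nondecreasing, $f(1)>0$, and*
$$
\sum_{m=1}^\infty\frac{q_m}{(m+1)!}<\infty. \tag{2}
$$
*When these conditions hold:*

*(a) Every prior that attains $f$ satisfies*
$$
P_Y(m+1)\ge \frac{P_Y(1)}{4}\,\frac{q_m}{(m+1)!},\qquad m\ge1.
$$

*(b) There is a prior concentrated on $f(\mathbb N_0)$ for which $P_Y(m+1)\asymp q_m/(m+1)!$ and, for every $y$, $f(y)$ is the only median of the posterior.*

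*(c) If $f$ is strictly increasing and $f(0)>0$, then the two properties in (b) also hold for a prior that has a density, smooth on $(0,\sup f)$.*

The next theorem evaluates the determinant ratio accurately enough to apply (2).

**Theorem 2.** *Let $f$ be nondecreasing with $f(1)>0$.*

*(a) If $\log f(m)=o(m)$, then $\log r_m=o(m)$.*

*(b) If $f(y)=ay+b$ with $a>0$ and $b\ge0$, then $r_m\asymp m^{-1/6}$.*

Our first corollary answers the question of [1].

**Corollary 1.** *The function $ay+b$ is attainable if and only if*
$$
0\le a<1,\ \ b\ge0,\ \ (a,b)\ne(0,0),\qquad\text{or}\qquad a=1,\ \ 0\le b<\tfrac16 .
$$

*Proof.* Nonnegativity, monotonicity and $f(1)>0$ require $a,b\ge0$ and $a+b>0$. For $a=0$, take the point mass at $b$. For $a>0$, Theorem 2(b) gives
$$
\frac{q_m}{(m+1)!}\asymp m^{-1/6}\,\frac{a^m\,\Gamma(m+1+b/a)}{\Gamma(m+2)}\asymp a^m m^{\,b/a-7/6}. \tag{3}
$$
This is summable exactly when $a<1$, or $a=1$ and $b<1/6$. ∎

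In particular, the maximum likelihood estimator $f(y)=y$ is the conditional median of a proper prior, although it is not the conditional mean of any.

The next two corollaries are proved in Section III-F.

**Corollary 2.** *Let $f$ be nondecreasing with $f(1)>0$, and put*
$$
\rho=\limsup_{m\to\infty}\left(\frac{f(1)\cdots f(m)}{m!}\right)^{1/m}.
$$
*Then $f$ is attainable if $\rho<1$, and it is not attainable if $\rho>1$. In particular, $\limsup f(y)/y<1$ is sufficient.*

**Corollary 3.** *Let $f$ be nondecreasing with $f(1)>0$. If $g$ is attainable and $f(y)\le g(y)$ for all large $y$, then $f$ is attainable. Consequently, $f$ is attainable if $\limsup\,(f(y)-y)<1/6$, and it is not attainable if $f(y)\ge y+1/6$ for all large $y$.*

Corollary 2 already covers every function that satisfies (1). This is clear if $c_0<\infty$. If $c_0=\infty$, the terms of (1) are eventually at most $1$, so
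$$
f(\lfloor i/\kappa\rfloor)\le f(i)\,\mathrm e^{-\kappa f(i)/i}\le \frac{i}{\mathrm e\kappa}
$$
for large $i$. Hence $\limsup f(y)/y\le1/\mathrm e$.

## III. Proof

### A. Equivalent Moment Condition

Let $\mathcal M$ be the set of positive measures $\mu$ on $[0,\infty)$ whose moments $M_y=M_y(\mu)=\int x^y\,\mathrm d\mu$ are finite for all $y\in\mathbb N_0$, with $M_1>0$. For $\mu\in\mathcal M$, let $\mu_y$ be the probability measure $x^y\,\mathrm d\mu/M_y$. We begin with the change of measure used in [1, Lemma 1].

**Lemma 1.** *If $P_X$ is a prior and $\mathrm d\mu=\mathrm e^{-x}\mathrm dP_X$, then $\mu\in\mathcal M$, $P_Y(y)=M_y/y!$, and the posterior given $Y=y$ is $\mu_y$. A measure $\mu\in\mathcal M$ is a multiple of one obtained in this way if and only if $\sum_y M_y/y!<\infty$.*

*Proof.* The first statement is Bayes' rule. The second follows from $\int \mathrm e^x\mathrm d\mu=\sum_yM_y/y!$. ∎

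A number $t$ is a median of a probability measure if $[0,t]$ and $[t,\infty)$ both have mass at least $1/2$. If both masses exceed $1/2$, then $t$ is the only median. Put
$$
\sigma_y(x)=1_{\{x\ge f(y)\}}-1_{\{x<f(y)\}},\qquad B_y(\mu)=\int x^y\sigma_y(x)\,\mathrm d\mu .
$$
If $f(y)$ is a median of $\mu_y$, then $B_y(\mu)\ge0$.

By Lemma 1, the task is to find how small the moments of $\mu$ can be when $f(y)$ is a median of $\mu_y$ for all $y$. The upper bound is the following theorem, which places no restriction on the growth of $f$.

**Theorem 3.** *Let $f$ be nondecreasing with $f(1)>0$. There is $\mu\in\mathcal M$, concentrated on $f(\mathbb N_0)$, such that $f(y)$ is the only median of $\mu_y$ for every $y\in\mathbb N_0$ and*
$$
M_{m+1}\le4f(1)\,q_m,\qquad m\ge1. \tag{4}
$$
*If $f$ is strictly increasing and $f(0)>0$, then $\mu$ can instead be chosen to have a density that is smooth on $(0,\sup f)$.*

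In Sections III-B and III-C, $f$ is nondecreasing and $f(1)>0$.

### B. The Truncated Problem and Its Transpose

The next lemma extends [1, Lemma 2] from powers of distinct points to kernels with a monotone likelihood ratio. We will apply it both to the moment equations and to their transpose.

**Lemma 2.** *Let $K(i,j)>0$ for $i\in[1:m]$ and $j\in[0:m]$, and suppose that $K(i+1,j)/K(i,j)$ is nondecreasing in $j$ for each $i<m$. Then the solutions of*
$$
\sum_{j<i}K(i,j)z_j=\sum_{j\ge i}K(i,j)z_j,\qquad i\in[1:m], \tag{5}
$$
*form a line, spanned by a nonnegative vector with $z_0>0$ and $z_m>0$.*

*Proof.* Rescale the rows so that $K(i+1,i)=K(i,i)$ for $i<m$. Then $K(i+1,j)\le K(i,j)$ for $j<i$, and $K(i+1,j)\ge K(i,j)$ for $j>i$.

Let $A(i,j)=K(i,j)$ for $j\ge i$ and $A(i,j)=-K(i,j)$ for $j<i$. Set $A(0,j)=A(m+1,j)=0$, and define
$$
Q(i,j)=A(i+1,j)-A(i,j),\qquad i,j\in[0:m].
$$
System (5) is equivalent to $Qz=0$. The off-diagonal entries of $Q$ are nonnegative and its columns sum to zero. Thus $Qz=0$ is the stationarity equation of a finite Markov chain that jumps from $j$ to $i$ at rate $Q(i,j)$.

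We have $Q(0,j)=K(1,j)>0$ for $j>0$, and $Q(m,j)=K(m,j)>0$ for $j<m$. The chain therefore has exactly one closed communicating class, and this class contains $0$ and $m$. Hence $\ker Q$ is spanned by the unique stationary distribution, which is positive at $0$ and $m$. ∎

Fix $m\ge1$ and take $K(i,j)=f(i)^j$. Let $z=(z_0,\dots,z_m)$, which depends on $m$, be the nonnegative solution of
$$
\sum_{j<i}z_jf(i)^j=\sum_{j\ge i}z_jf(i)^j,\quad i\in[1:m],\qquad z_0=1. \tag{6}
$$
For integers $n$, define the test polynomials
$$
\Phi_{m,n}(x)=\sum_{j<n}z_jx^{j+1}-\sum_{j\ge n}z_jx^{j+1},\qquad H_m(x)=\sum_{j}z_jx^{j+1},
$$
where $j$ ranges over $[0:m]$. Thus $\Phi_{m,n}=-H_m$ for $n\le0$, and $\Phi_{m,n}=H_m$ for $n>m$.

**Lemma 3.**

*(i) Both determinants $\det(\mathbf I\pm\mathbf S_m)$ are nonzero, and $z_m=1/q_m$.*

*(ii) For $n\in[1:m]$, $\Phi_{m,n}(f(n))=0$, and $\Phi_{m,n}(x)\le0$ for $x\ge f(n)$.*

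*(iii) For $x\ge f(m)$, $\ x^{m+1}/q_m\le H_m(x)\le2x^{m+1}/q_m$.*

*(iv) $H_m(f(1))=2f(1)$, and $H_m(f(n))\le4f(1)\,(f(n)/f(1))^n$ for all $n\ge1$.*

*Proof.* (i) The $m\times(m+1)$ signed matrix $A$ of (6) has rank $m$ by Lemma 2. Its kernel is therefore spanned by the vector $((-1)^j\det A_j)_j$, where $A_j$ is $A$ with column $j$ deleted. We have
$$
A_0=\operatorname{diag}\big(f(i)^i\big)(\mathbf I+\mathbf S_m),\qquad A_m=-\operatorname{diag}\big(f(i)^{i-1}\big)(\mathbf I-\mathbf S_m).
$$
Both are nonsingular because $z_0,z_m>0$. Moreover, $z_0/z_m=\det A_0/((-1)^m\det A_m)=q_m$.

(ii) The first claim is equation $n$ of (6). The second follows because $x^{-n}\Phi_{m,n}(x)$ is nonincreasing on $(0,\infty)$.

(iii) The lower bound follows from (i) and $z\ge0$. For the upper bound, note that $H_m(x)-2z_mx^{m+1}=\Phi_{m,m}(x)$ and use (ii).

(iv) The first claim is equation $1$ of (6). Next,
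$$
H_m(f(n))\le2\sum_{j<n}z_jf(n)^{j+1}.
$$
This follows from (6) when $n\le m$ and is trivial when $n>m$. The right side is at most $2(f(n)/f(1))^nH_m(f(1))$. ∎

The two bounds in (iii) differ by a factor that depends on neither $f$ nor $m$. This is the reason our necessary and sufficient conditions coincide. We first use the upper one.

**Lemma 4.** *Let $\mu\in\mathcal M$. If $B_y(\mu)\ge0$ for all $y\ge1$, then $M_{m+1}\ge M_1q_m/4$ for all $m\ge1$. If $B_y(\mu)\ge0$ for all large $y$, then $q_m=O(M_{m+1})$.*

*Proof.* Let $\Psi(x)=\sum_{j=0}^mz_jx^{j+1}\sigma_{j+1}(x)$. Then $\Psi(x)=\Phi_{m,n}(x)$, where $n$ is the number of $y\in[1:m+1]$ with $f(y)\le x$. There are three cases:

- If $n=0$, then $\Psi(x)=-H_m(x)\le-x$.
- If $n\in[1:m]$, then $\Psi(x)\le0$ by Lemma 3(ii).
- If $n=m+1$, then $\Psi(x)\le2x^{m+1}/q_m$ by Lemma 3(iii).

Under the first hypothesis, it follows that
$$
B_1(\mu)\le\sum_{j=0}^m z_jB_{j+1}(\mu)=\int\Psi\,\mathrm d\mu\le-\int_{x<f(1)}x\,\mathrm d\mu+\frac{2M_{m+1}}{q_m}.
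$$
Rearranging gives $2M_{m+1}/q_m\ge\int_{x\ge f(1)}x\,\mathrm d\mu\ge M_1/2$.

Now suppose only that $B_y(\mu)\ge0$ for $y\ge y_0$, where $y_0\ge1$. Let $\mu'$ be the restriction of $\mu$ to $[f(y_0),\infty)$. It is nonzero because $B_{y_0}(\mu)\ge0$. For $y\le y_0$ we have $B_y(\mu')=M_y(\mu')>0$, and for $y>y_0$ we have $B_y(\mu')\ge B_y(\mu)\ge0$. Apply the first part to $\mu'\le\mu$. ∎

For the opposite bound, consider a mixture $\sum_np_n\lambda_n\in\mathcal M$, where $p_n\ge0$ and $\lambda_n$ is a probability measure on $[f(n),f(n+1)]$. We allow $n=-1$, with $f(-1)=0$. Put
$$
U_y=\sum_{n\ge y}p_n\int x^y\mathrm d\lambda_n,\qquad R_y=U_y-\sum_{n<y}p_n\int x^y\mathrm d\lambda_n .
$$

**Lemma 5.** *For every $m\ge1$,*
$$
\frac{U_{m+1}}{q_m}\le\sum_{j=0}^mz_jR_{j+1}+\sum_{n\le m}p_n\int|\Phi_{m,n}|\,\mathrm d\lambda_n .
$$

*Proof.* Exchanging the order of summation gives
$$
\sum_jz_jR_{j+1}=\sum_np_n\int\Phi_{m,n}\,\mathrm d\lambda_n.
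$$
By Lemma 3(iii), the terms with $n>m$ add up to at least $U_{m+1}/q_m$. ∎

### C. Extension to the General Case

We now prove Theorem 3. We may assume that $f(0)>0$. Indeed, if $f(0)=0$, replace $f(0)$ by $f(1)$, which does not change $q_m$. Construct $\mu$ for the modified function, and add an atom at $0$ of mass greater than $M_0(\mu)$. This makes $0$ the only median for $y=0$ and changes nothing for $y\ge1$.

Write $L=\sup f$.

*Step 1: choice of the $\lambda_n$.* We treat two cases together. In both we arrange that
$$
\int|\Phi_{m,n}|\,\mathrm d\lambda_n\le2f(1)\qquad\text{for all }m\ge1\text{ and }n\in[n_0:m]. \tag{7}
$$
For $n\le0$ this is automatic, because $H_m\le2f(1)$ on $[0,f(1)]$.

In the *discrete case*, let $n_0=0$ and $\lambda_n=\delta_{f(n)}$. Then (7) holds for $n\ge1$ by Lemma 3(ii).

In the *continuous case*, $f$ is strictly increasing. Let $n_0=-1$, and let $\lambda_n$ have a density in $C^\infty(\mathbb R)$ that is positive exactly on $(f(n),f(n+1))$. For $n\ge1$, convexity of $H_m$ and Lemma 3(iv) give
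$$
C_n:=\sup_mH_m'(f(n+1))\le\frac{\sup_mH_m(f(n+2))}{f(n+2)-f(n+1)}<\infty .
$$
Since $|\Phi_{m,n}'|\le H_m'$ on $[0,\infty)$, Lemma 3(ii) gives $|\Phi_{m,n}(x)|\le C_n(x-f(n))$ on $[f(n),f(n+1)]$ for all $m\ge n$. We obtain (7) by choosing $\lambda_n$ with mean at most $f(n)+2f(1)/C_n$.

*Step 2: truncated solutions.* The ratio $\int x^{y+1}\mathrm d\lambda_n/\int x^y\mathrm d\lambda_n$ lies in $[f(n),f(n+1)]$, so it is nondecreasing in $n$. Apply Lemma 2 with $K(i,j)=\int x^{i+n_0}\mathrm d\lambda_{j+n_0}$. For each $N\ge2$, this gives a probability measure
$$
\mu^N=\sum_{n=n_0}^Np_n^N\lambda_n\qquad\text{with}\qquad R_y=0,\quad y\in[n_0+1:N].
$$
For $1\le m<N$, Lemma 5 and (7) yield
$$
M_{m+1}(\mu^N)=2U_{m+1}\le4f(1)\,q_m. \tag{8}
$$

*Step 3: passage to the limit.* By (8), the measures $\mu^N$ are tight and every power of $x$ is uniformly integrable. Take a subsequence along which $\mu^N$ converges weakly to a probability measure $\mu$ and each $p_n^N$ converges to some $p_n$. Then $\mu$ satisfies (4).

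In the discrete case, $\mu$ is concentrated on the closure of $f(\mathbb N_0)$. In the continuous case, $\mu$ gives no mass to $(L,\infty)$ and agrees with $\sum_np_n\lambda_n$ on $[0,L)$, because a compact subset of $[0,L)$ meets only finitely many of the intervals $[f(n),f(n+1)]$.

Call $k>n_0$ a *jump* if $f(k-1)<f(k)$. For a jump $k\le N$ we have $B_k(\mu^N)=R_k=0$. This identity passes to the limit. In the discrete case, none of the measures charges $(f(k-1),f(k))$, so $\sigma_k$ may be replaced by a bounded continuous function. In the continuous case, $\mu$ has no atom at $f(k)$. Hence
$$
B_k(\mu)=0\qquad\text{for every jump }k. \tag{9}
$$

Suppose that $L$ is finite and is not a value of $f$. Then there are infinitely many jumps, and along them (9) and dominated convergence give
$$
\mu(\{L\})\le\int_{x<L}(x/L)^k\,\mathrm d\mu\to0 .
$$
So $\mu$ is concentrated on $f(\mathbb N_0)$ in the discrete case, and $\mu=\sum_np_n\lambda_n$ in the continuous case. In both cases $\mu\in\mathcal M$.

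*Step 4: medians in the continuous case.* Every $y\ge0$ is a jump, so $\mu_y([0,f(y)])=1/2$. In particular, $p_{-1}=1/2$. If $p_n=0$ for some $n\ge0$, then $\sigma_n=\sigma_{n+1}$ holds $\mu$-almost everywhere, and
$$
0=B_{n+1}(\mu)-f(n)B_n(\mu)=\int x^n|x-f(n)|\,\mathrm d\mu.
$$
This is impossible for a probability measure with a density. Thus every $p_n$ is positive, the cdf of $\mu_y$ is strictly increasing on $(0,L)$, and $f(y)$ is its only median.

*Step 5: medians in the discrete case.* If $f$ is constant, then $\mu$ is a point mass and we are done. Otherwise, let $v<v'$ be the two smallest values of $f$. Applying (9) at the first jump shows that $\mu(\{v\})>0$. Set
$$
\tilde\mu=\mu-\varepsilon\delta_v,\qquad 0<\varepsilon<\mu(\{v\})\,(1-v/v').
$$
Then $\tilde\mu\in\mathcal M$ satisfies (4). We check that $\tilde\mu_y$ gives mass greater than $1/2$ to both $[f(y),\infty)$ and $[0,f(y)]$.

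The first claim is trivial if $f(y)=v$. Otherwise, let $k\le y$ be the jump with $f(k)=f(y)$. We have $x^y\sigma_y(x)\ge f(y)^{y-k}x^k\sigma_k(x)$ for all $x\ge0$, so $B_y(\mu)\ge0$ by (9). Therefore $B_y(\tilde\mu)\ge\varepsilon v^y>0$.

The second claim is trivial if $f(y)=L$. Otherwise, let $k$ be the first jump after $y$. On $f(\mathbb N_0)$, the conditions $x\le f(y)$ and $x<f(k)$ are equivalent. Using (9),
$$
\begin{aligned}
\int_{x\le f(y)}x^y\mathrm d\mu-\int_{x>f(y)}x^y\mathrm d\mu
&=f(k)^{y-k}B_k(\mu)-\int x^y\sigma_k\,\mathrm d\mu\\
&=\int x^y\left|\big(x/f(k)\big)^{k-y}-1\right|\mathrm d\mu\\
&\ge\mu(\{v\})\,v^y\,(1-v/v')>\varepsilon v^y .
\end{aligned}
$$
The left side therefore remains positive when $\mu$ is replaced by $\tilde\mu$. This proves Theorem 3. ∎

### D. Proof of Theorem 1

Suppose that a prior attains $f$, and let $\mu$ be as in Lemma 1. The density of $\mu_{y+1}$ with respect to $\mu_y$ is proportional to $x$. Hence the posteriors increase stochastically and $f$ is nondecreasing; this is the standard monotone likelihood ratio argument (see [7], [8]). Also, $f(1)>0$ because $\mu_1$ has no atom at $0$. Since $B_y(\mu)\ge0$ for all $y$, Lemma 4 gives (a). Summing (a) over $m$ gives (2).

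Conversely, suppose that $f$ is nondecreasing, $f(1)>0$, and (2) holds. Take either of the measures in Theorem 3. By (2) and (4), $\sum_yM_y/y!<\infty$, so Lemma 1 provides a prior with posteriors $\mu_y$. The estimate of $P_Y$ in (b) and (c) follows from (4) and (a). ∎

*Remark.* The Poisson law enters this proof only through Lemma 1. Consider any model $P_{Y|X}(y|x)=c_yx^y/Z(x)$, where all $c_y>0$ and $Z(x)=\sum_yc_yx^y$, with parameter set $\{x\ge0:Z(x)<\infty\}$. Taking $\mathrm d\mu=\mathrm dP_X/Z$ gives $P_Y(y)=c_yM_y$ and $\int Z\,\mathrm d\mu=\sum_yc_yM_y$. So the characterization in Theorem 1 holds with (2) replaced by $\sum_mc_{m+1}q_m<\infty$. This includes the negative binomial model, which [1] suggests for future work.

### E. Proof of Theorem 2

*Part (a).* Since $r_m$ does not involve $f(0)$, assume that $f(0)>0$. Let $\mu$ be the discrete measure of Theorem 3. It has no atom at $0$, and $M_{m+1}\asymp q_m$ by (4) and Lemma 4.

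The means $\eta_y=M_{y+1}/M_y$ are nondecreasing by the Cauchy–Schwarz inequality. For $y\ge1$, put
$$
d_y=\log\frac{\eta_y}{\eta_{y-1}},\qquad \xi_y=\sqrt{\eta_y\eta_{y-1}},\qquad u_y=\left|\log\frac{f(y)}{\xi_y}\right|.
$$
From $\int x\,\mathrm d\mu_y=\eta_y$ and $\int x^{-1}\mathrm d\mu_y=1/\eta_{y-1}$ we get
$$
\int\cosh\big(\log(x/\xi_y)\big)\,\mathrm d\mu_y=\mathrm e^{d_y/2}.
$$
Because $f(y)$ is a median, $|\log(x/\xi_y)|\ge u_y$ with $\mu_y$-probability at least $1/2$. Hence
$$
\cosh u_y\le2\mathrm e^{d_y/2}-1\le \mathrm e^{d_y}\le(1+d_y)\cosh d_y\le\cosh\!\big(d_y+\sqrt{2d_y}\big),
$$
where we used $\tanh d\le d$ and $1+d\le\cosh\sqrt{2d}$. It follows that
$$
|\log f(y)-\log\eta_y|\le\tfrac32d_y+\sqrt{2d_y}.
$$
Summing over $y\in[1:m]$ and writing $D_m=\log(\eta_m/\eta_0)$, we obtain
$$
\left|\log\frac{M_{m+1}}{M_1f(1)\cdots f(m)}\right|\le\tfrac32D_m+\sqrt{2mD_m}. \tag{10}
$$
Finally,
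$$
\tfrac12M_{m+1}\le\int_{x\le f(m+1)}x^{m+1}\mathrm d\mu\le f(m+1)M_m,
$$
so $\eta_m\le2f(m+1)$ and $D_m=o(m)$. The left side of (10) is $|\log r_m|+O(1)$, which proves (a).

*Part (b).* Multiplying $f$ by a positive constant conjugates $\mathbf S_m$ by a diagonal matrix and leaves $r_m$ unchanged. We may therefore take $f(y)=y+b$ with $b\ge0$. Since $f(1)\cdots f(m)=\Gamma(m+1+b)/\Gamma(1+b)$, it suffices to show that
$$
q_m\asymp\Gamma\big(m+1+b-\tfrac16\big). \tag{11}
$$

For real $\theta$, let
$$
\nu^\theta=\sum_{n\ge1}(n+b)^{\theta-1}\mathrm e^{-(n+b)}\,\delta_{n+b}.
$$
This is a mixture as in Lemma 5, with $\lambda_n=\delta_{f(n)}$ and $R_y=B_y(\nu^\theta)$. Fix $b$ and $\theta$, let $y\to\infty$, and put $s=y+\theta$ and $\phi_s(x)=x^{s-1}\mathrm e^{-x}/\Gamma(s)$. Then
$$
\frac{B_y(\nu^\theta)}{\Gamma(s)}=\sum_{n\ge y}\phi_s(n+b)-\sum_{1\le n<y}\phi_s(n+b).
$$

We replace the sums by integrals using the midpoint estimate
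$$
\left|\phi_s(c)-\int_{c-1/2}^{c+1/2}\phi_s\right|\le\frac18\int_{c-1/2}^{c+1/2}|\phi_s''|.
$$
For $s>3$ we have $\int_0^\infty\phi_s''=0$ and $\phi_s''(x)\ge-(s-1)x^{-2}\phi_s(x)$. Consequently $\int_0^\infty|\phi_s''|\le2/(s-2)$. Also,
$$
\int_0^{b+1/2}\phi_s\le\frac{(b+\frac12)^s}{\Gamma(s+1)}=O(1/y).
$$
With $J=\int_0^{y+b-1/2}\phi_s$, these estimates give
$$
\frac{M_y(\nu^\theta)}{\Gamma(s)}=1+O(1/y),\qquad \frac{B_y(\nu^\theta)}{\Gamma(s)}=1-2J+O(1/y). \tag{12}
$$

We use the classical expansion
$$
\int_0^s\phi_s=\frac12+\frac1{3\sqrt{2\pi s}}+O(1/s),
$$
which is [9, Eq. 8.11.12] combined with Stirling's formula. Stirling's formula also gives $\phi_s(s+t)=(2\pi s)^{-1/2}(1+O(1/s))$, uniformly for bounded $t$. The upper limit of $J$ is $s+(b-\frac12-\theta)$, so
$$
B_y(\nu^\theta)=\Gamma(y+\theta)\left[\sqrt{\frac{2}{\pi y}}\Big(\theta-b+\frac16\Big)+O(1/y)\right]. \tag{13}
$$
Here $\frac16=\frac12-\frac13$, where the half comes from the midpoint rule and the third from the skewness of the gamma law.

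Now fix $\theta=b-\frac16$ and define $\nu^\pm=\nu^\theta\pm\nu^{\theta-1/4}$. Both belong to $\mathcal M$, because $n+b\ge1$ for $n\ge1$. Since $\Gamma(y+\theta-\frac14)\sim y^{-1/4}\Gamma(y+\theta)$, equations (12) and (13) give
$$
M_y(\nu^\pm)\sim\Gamma(y+\theta),\qquad B_y(\nu^\pm)\sim\mp\frac14\sqrt{\frac2\pi}\;y^{-3/4}\,\Gamma(y+\theta).
$$

Thus $B_y(\nu^-)>0$ for large $y$, and Lemma 4 yields $q_m=O(\Gamma(m+1+\theta))$.

For the reverse bound, apply Lemma 5 to $\nu^+$. The last sum there vanishes by Lemma 3(ii). Only finitely many of the numbers $R_y=B_y(\nu^+)$ are positive, and $0\le z_j\le2f(1)^{-j}$ for all $m$ by Lemma 3(iv). Hence $U_{m+1}=O(q_m)$. On the other hand,
$$
U_{m+1}=\tfrac12\big(M_{m+1}(\nu^+)+B_{m+1}(\nu^+)\big)\sim\tfrac12\Gamma(m+1+\theta).
$$
This proves (11). ∎

### F. Proofs of Corollaries 2 and 3

For Corollary 2, we first show that $f(m)=O(m^2)$ if $\rho<\infty$ or if $f$ is attainable. If $\rho<\infty$, then for some constant $C$,
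$$
f(1)^mf(m)^m\le f(1)\cdots f(2m)\le C^m(2m)!.
$$
If $f$ is attainable, the median property at $y=m$ and at $y=1$ gives, for the measure of Lemma 1,
$$
(2m)!\ge M_{2m}\ge\tfrac12f(m)^mM_m\ge\tfrac14f(m)^mf(1)^{m-1}M_1 .
$$
Taking $m$-th roots gives $f(m)=O(m^2)$ in either case. Theorem 2(a) then shows that $\limsup\,(q_m/(m+1)!)^{1/m}=\rho$. By the root test and Theorem 1, $\rho<1$ implies attainability, and attainability implies $\rho\le1$. The last assertion follows from $\rho\le\limsup f(y)/y$.

For Corollary 3, let $\mu$ correspond under Lemma 1 to a prior that attains $g$. For large $y$ we have $\mu_y([f(y),\infty))\ge1/2$. Lemma 4, applied with $f$, gives $q_m=O(M_{m+1})$, and (2) follows from Lemma 1. The remaining statements follow by comparison with the functions $y+b$ of Corollary 1. ∎

## IV. Examples

The $m$-th term of (2) depends only on $f(1),\dots,f(m)$. It can be computed by solving the linear system (6) and taking $q_m=1/z_m$. One always has $r_1=r_2=1$, and $f(y)=y$ gives $r_3=20/21$ and $r_4=199/216$. The following examples illustrate the range of the results.

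- **Slopes below one.** Let $f(y)=ay+b$ with $0<a<1$ and $b\ge0$, and recall that $\mathbb E[\mathrm e^{tX}]=\mathbb E[(1+t)^Y]$. By (3) and Theorem 1(a), this is infinite for $t>(1-a)/a$ under every prior that attains $f$. Under the priors of Theorem 1(b) and (c), it is finite for $t<(1-a)/a$. The threshold is the rate parameter of the gamma priors whose conditional mean has slope $a$. This quantifies the resemblance of tails observed numerically in [1].

- **Slope one.** Let $f(y)=y+b$ with $0\le b<1/6$. Every prior that attains $f$ has $P_Y(m)\ge c\,m^{b-7/6}$ for some $c>0$ and all $m\ge1$. Hence $\mathbb E[\sqrt Y]=\infty$, and $\mathbb E[\sqrt X]=\infty$ by Jensen's inequality. The risk of $f$ at $X=x$ is of order $\sqrt x$ for large $x$, so the Bayes risk is infinite. Each posterior expected loss is nevertheless finite and is minimized by $f(y)$. The affine functions attainable with finite Bayes risk are thus exactly those in Corollary 1 with $a<1$.

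- **No linear bound is necessary.** Fix $0<c<1$, and let $n_1=2$, $n_{k+1}=2^{n_k}$ and $T_k=c\,n_k\log n_k$. Put $f(0)=f(1)=T_1$, and $f(y)=T_k$ for $n_k\le y<n_{k+1}$. For $1<t<1/c$, $k\ge2$ and $n_k\le m<n_{k+1}$,
$$
t^m\,\frac{f(1)\cdots f(m)}{m!}\le\Big(\frac{T_{k-1}}{T_k}\Big)^{n_k-1}\mathrm e^{tT_k}=\exp\big(-(1-tc+o(1))\,n_k\log n_k\big).
$$
So $\rho\le1/t<1$, and $f$ is attainable although $f(y)=c\,y\log y$ for infinitely many $y$.

## V. Conclusion

The series (2) decides which nondecreasing functions are conditional medians under Poisson noise. Its terms also give, up to constant factors, the lightest output distribution compatible with a prescribed median. For affine functions, the boundary lies at slope $1$ and intercept $1/6$.

We have not described the whole set of priors that attain a given function. It would also be useful to have asymptotics for $r_m$, as precise as those of Theorem 2(b), for functions that oscillate around the critical line $y+1/6$.
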